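# One Unit Short: A Worst-Case Exponential Gap for MetaAugment's Policy Network

Claude

*Autonomous unpublished manuscript*

## Abstract

MetaAugment makes data augmentation sample-aware by weighting each augmented image with a policy network. That network adds an image score to a transformation score before a sigmoid. We show that this design can cost an exponential factor in labeled data. We construct binary tasks with $K$ augmentation functions, each of which independently changes the label of half of the images. Magnitudes are discrete, and an unconstrained task network is fitted to the weighted loss. Any dataset-level policy needs nearly every image to be labeled to reach error $2^{1-K}$. MetaAugment's architecture can reach it with $O(2^K)$ labeled neighbors per image and function. It needs $\Omega(\epsilon 2^K/K)$ of them, where $\epsilon$ is the exploration rate of its sampler. On large image domains, this lower bound holds for all features, widths and parameters, however they are learned. With one more ReLU unit, $K\ln 2$ neighbors suffice. We also prove a separation for the probability assigned to wrong labels, at any fixed rate of harmful functions. The main tool is a sharp gambling inequality for positively dependent bets.

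## 1 Introduction

A transformation that preserves the label of one image may change the label of another. Dataset-level policies such as AutoAugment and RandAugment (Cubuk et al. 2019, 2020) cannot react to this. MetaAugment (Zhou et al. 2021) reacts by reweighting: a policy network receives the features of an augmented image $z$ and an embedding of the transformation $T$ that produced it, and returns a weight for the loss. Zhou et al. analyze the convergence of the training procedure. Their analysis does not ask how good the best policy in their class is.

The answer depends on a detail of their implementation. The two inputs pass through separate hidden layers, and the concatenated results go directly to one sigmoid output. The weight therefore has the form
$$P(z,T)=\sigma\big(a(z)+b(T)\big).\tag{1}$$
Hence every augmented image ranks the transformations that could have produced it in the same order. An image can choose how far down this ranking to trust, but it cannot skip a harmful entry.

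This does not make the policy useless. If each function in the ranking contributes more samples than all earlier ones together, an image can stop at a harmless function and outvote the harmful ones above it. This is the gambler's doubling strategy, and it needs about $2^k$ samples to make $k$ functions usable. We prove that, when each function is independently harmful with probability at least $1/2$, no arrangement of the transformations does essentially better.

Our results concern explicit tasks with discrete magnitudes and a task network that fits the weighted loss exactly. There are three.

1) We bound the error of every policy of the form (1) from below, for every sampler with MetaAugment's exploration floor (Theorem 1). On large domains the bound also covers policies chosen after seeing the data, including the exact bilevel optimum with unlimited validation data.

2) We show that MetaAugment's architecture can implement doubling (Theorem 2). For top-1 error on our binary task with harm probability $1/2$, this matches the lower bound on the sample size up to a factor $O(K/\epsilon)$. It also separates MetaAugment from all dataset-level policies.

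3) We show that one ReLU unit after the concatenation removes the exponential cost on the same tasks (Theorem 3).

The two upper bounds are explicit choices of parameters. They assume that the image features reveal which functions are harmful.

## 2 Related Work

**Sample-Aware Augmentation.** Balestriero, Bottou, and LeCun (2022) show that one augmentation can help some classes and hurt others. AdaAug (Cheung and Yeung 2022) and InstaAug (Miao et al. 2023) learn input-dependent distributions of transformations. Miao et al. note that MetaAugment averages its policy over samples to obtain a global one. That averaging occurs in the sampler, whereas our bounds concern the per-sample weights. Chen, Dobriban, and Lee (2020) quantify the benefit of augmentation under exact or approximate invariance to a common group.

**Learned Reweighting.** MetaAugment builds on Ren et al. (2018) and Shu et al. (2019). Ivanova and Ablin (2023) show that a standard solver for bilevel reweighting can reach poor weights. The obstruction studied here remains with a perfect solver.

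**Static Attention.** The closest earlier work is by Brody, Alon, and Yahav (2022). They observe that graph attention networks score a concatenation linearly, so that all queries rank the keys identically. They call this *static* attention and repair it with a hidden nonlinearity after the concatenation. Our observation about (1), the word "static" and the type of repair are taken from their setting. Their theorem says that a static model cannot give different queries different top keys. This does not by itself bound the prediction error, because lower-ranked keys can outvote the top one. Our contribution is the quantitative bound and the constructions that approach it.

**Gambling Inequalities.** For independent bets, our Lemma 2 is in essence a case of the optimality of bold play (Dubins and Savage 1965). Our bets are dependent, since a function can occur many times in the ranking, alone or in compositions. We handle this with the stopping technique for associated variables of Newman and Wright (1982) and a classical inequality for increasing events (Grimmett 1999). Dataset-level policies correspond to a single weighted sum of bets, a problem studied by Fokkink, Meester, and Pelekis (2020).

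## 3 Methodology

### 3.1 Tasks with Sample-Dependent Invariances

Fix integers $K,m\ge1$ and a rational $\pi\in(0,1)$. Let $\mathcal C$ be a finite set of *contents*. Each content $c$ has a vector $s(c)\in\{0,1\}^K$, and for uniform $c$ the bits $s_j(c)$ are independent with mean $\pi$. An image is a pair $z=(c,u)\in\mathcal X=\mathcal C\times\mathbb Z_N^K$, where $u$ lists attributes such as position or color. Its label is
$$y(c,u)=g(c)+\sum_{j=1}^K s_j(c)\,u_j \pmod Q,$$
where $g$ is arbitrary. Thus $s_j=1$ means that attribute $j$ matters for this image.

Function $j\in\{1,\dots,K\}$ shifts $u_j$, and function $0$ is Identity. Each function has magnitudes $i\in\{1,\dots,m\}$, which Identity ignores. We use two search spaces, each with $M$ transformations.

- **Binary task.** Here $Q=2$ and $N=2m$. A transformation is one function with a magnitude, and magnitude $i$ shifts by $2i-1$. Thus $M=(K+1)m$.
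- **Two-function task.** Here $Q=N=2m+1$. As in the experiments of Zhou et al., a transformation is an ordered pair of functions with magnitudes. Magnitude $i$ shifts by $i$. Thus $M=(K+1)^2m^2$.

Let $I(T)$ be the set of non-identity functions in $T$. In both tasks, $T$ changes the label exactly when
$$H_T(s):=\max_{j\in I(T)}s_j$$
equals one, where the empty maximum is zero. In the second task this holds because the harmful shifts sum to at most $2m<Q$.

The training set $\mathcal D^{tr}$ contains each image independently with probability $\rho\in(0,1)$, with its true label. The test image is uniform on $\mathcal X$. We measure the sample size by
$$\lambda=\rho m,$$
the expected number of training images that one non-identity function can map onto a given image.

### 3.2 Policy Classes and the Fitted Network

A sampler is a distribution $p$ on transformations. We call it *$\epsilon$-exploring*, for $\epsilon\in(0,1]$, if $p_T\ge\epsilon/M$ for all $T$. MetaAugment's sampler has this property, because it mixes in the uniform distribution with weight $\epsilon$ and draws magnitudes uniformly.

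A policy is a positive function $P(z,T)$. We distinguish three classes.

- A policy is *separable* if $P(z,T)=\alpha(z)\beta(T)$. With an arbitrary sampler, this covers all dataset-level policies. It also covers the ablation of Zhou et al. that omits the transformation embedding.
- A policy is *static* if there is one ordering of the transformations along which $P(z,\cdot)$ is nonincreasing for every $z$. Every policy (1) is static, with shared or separate features.
- A *one-unit* policy has the form $\sigma\big(a(z)+b(T)-\mathrm{ReLU}(a'(z)+b'(T))\big)$. Here $a,a'$ are affine read-outs of the image branch and $b,b'$ are affine read-outs of the transformation branch.

With the weights held fixed, the task network minimizes the weighted cross-entropy
$$\sum_{x\in\mathcal D^{tr}}\sum_T p_T\,P(Tx,T)\,\big[-\ln f(y(x)\mid Tx)\big]$$
over all conditional distributions $f$. It therefore generalizes only through augmentation.

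Call $V(z)=\{T:T^{-1}z\in\mathcal D^{tr}\}$ the set of *votes* at $z$. The minimizer returns the weighted frequencies of the labels of these votes. The probability that it assigns to wrong labels at $z=(c,u)$ is
$$\mu(z)=\frac{\sum_{T\in V(z)}p_TP(z,T)H_T(s(c))}{\sum_{T\in V(z)}p_TP(z,T)}.\tag{2}$$
If the denominator is zero, the prediction is taken to be uniform, so $\mu(z)\ge1/2$.

For real $B\ge2$, define
$$R_B=\Pr_z[\mu(z)\ge1/B],\qquad R_{\rm soft}=\mathbb E_z\,\mu(z).$$
On the binary task, $R_2$ is the top-1 error with ties counted as errors. Random tie-breaking reduces it by at most half. On both tasks, the test cross-entropy is at least $R_{\rm soft}$.

### 3.3 Error Analysis

All proofs are in the Appendix. Expectations of risks are over $\mathcal D^{tr}$.

**Theorem 1.** *Consider either task and let $\Lambda=\rho M/\epsilon$. There is a random variable $\eta\ge0$, determined by $\mathcal D^{tr}$ and satisfying $\mathbb E\eta\le\sqrt{2^{K+M}/|\mathcal C|}$, such that all of the following bounds hold simultaneously.*

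*(i) For every static policy, every $\epsilon$-exploring sampler and every $B\ge\max\{2,1/\pi\}$,*
$$R_B\ \ge\ (1-\rho)\,\pi^{\,1+\log_B(1+\Lambda)}-\eta,\tag{3}$$
$$R_{\rm soft}\ \ge\ (1-\rho)\,\pi\min\{\pi,\tfrac12\}\,\exp\!\Big(-2\sqrt{\ln(1/\pi)\ln(1+\Lambda)}\Big)-\eta.\tag{4}$$

*(ii) For every separable policy and every sampler, $R_{\rm soft}\ge(1-\rho)\min\{\pi,\frac12\}-\eta$. If $\pi\ge1/2$, then also $R_2\ge(1-\rho)\pi-\eta$.*

Because the bounds are simultaneous, the policy and the sampler may depend on the training set, the task network and even the true labels. The term $\eta$ pays for this freedom and tends to zero in mean as $|\mathcal C|\to\infty$.

For the upper bounds, the image branch receives $s(c)$. The transformation branch receives MetaAugment's embedding, up to a rescaling of magnitudes. This embedding has one coordinate for each function and slot, holding the magnitude if that function is used there and zero otherwise. Each branch has one hidden ReLU layer.

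**Theorem 2.** *Consider the binary task with the uniform sampler, and let $1\le k\le K$. In each case below, a network of the form (1) with $O(k)$ hidden units, independent of $g$ and $\mathcal D^{tr}$, achieves the stated bound.*

*(i) If $\pi\ge1/2$ and $\lambda\ge400\cdot2^k$, then $\mathbb ER_2\le2\pi^k$.*

*(ii) If $\lambda\ge\pi^{-k(k+1)/2}$, then $\mathbb ER_{\rm soft}\le5k^2\pi^k$.*

**Theorem 3.** *Consider either task and let $0<\delta<1/2$. There is a one-unit policy with $O(K)$ hidden units, independent of $g$ and $\mathcal D^{tr}$, such that for every $\epsilon$-exploring sampler*
$$\mathbb ER_2\le\pi^K+e^{-\lambda},\qquad \mathbb ER_{\rm soft}\le\pi^K+e^{-\lambda}+\delta.$$

Since $\pi^k$ is the probability that $k$ given functions are all harmful, the exponent of $\pi$ counts the functions among which an image can effectively choose. For top-1 error on the binary task with $\pi\ge1/2$, this count is at most one for a dataset-level policy. For MetaAugment it is logarithmic in the sample size, until it reaches $K$. With one more unit it reaches $K$ already at $\lambda=K\ln(1/\pi)$.

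## 4 Consequences

### 4.1 Results on Sample Size and Error Decay

In both corollaries, $|\mathcal C|\to\infty$ is taken first, and errors are expected errors.

**Corollary 1.** *Consider the binary task with $\pi=1/2$, $K\ge4$ and $m\ge800\cdot2^K$. The sample size for top-1 error at most $2^{1-K}$ satisfies the following bounds.*

| Policy | Sample size |
|---|---|
| Dataset-level | $\lambda\ge(1-2^{2-K})\,m$ is necessary |
| Form (1), any $\epsilon$-exploring sampler | $\lambda\ge\epsilon\,(2^{K-3}-1)/(K+1)$ is necessary |
| Form (1), uniform sampler | $\lambda=400\cdot2^K$ is sufficient |
| One more ReLU unit | $\lambda=K\ln2$ is sufficient |

The top-1 lower bounds require $\pi\ge1/2$. The next separation holds however rare the harmful functions are.

**Corollary 2.** *Fix $\pi$, $\rho$ and $\epsilon$, and let $K=m\to\infty$ in either task.*

- *Dataset-level policies have $R_{\rm soft}=\Omega(1)$.*
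- *Policies (1) with $\epsilon$-exploring samplers have $R_{\rm soft}\ge\exp(-O(\sqrt{\log K}))$. On the binary task, the best of them has $R_{\rm soft}=\exp(-\Theta(\sqrt{\log K}))$.*
- *A one-unit policy has $R_{\rm soft}\le\exp(-\Omega(K))$.*

On these tasks, MetaAugment's test cross-entropy therefore cannot decay as fast as any negative power of $K$.

### 4.2 Varying the Assumptions

The lower bound extends to schedules with few stages, and to continuous magnitudes under a finite training budget.

**Proposition 1.** *Consider either task and let $B\ge\max\{2,1/\pi\}$.*

*(i) Suppose the training loss is a sum of $r$ weighted losses, each with its own static policy and $\epsilon$-exploring sampler. Then $R_B\ge(1-\rho)\pi^{\,r(1+\log_B(1+\Lambda))}-\eta$.*

*(ii) Suppose magnitudes are continuous and are rounded when applied, while the policy sees their exact values. Let the loss be formed from $A$ independent draws per training image. If the sampler and $b$ in (1) are fixed in advance, then $\mathbb ER_B\ge(1-\rho)\pi^{\,1+\log_B(1+\rho A)}$. No exploration floor is needed, and $a$ may depend on the data.*

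Zhou et al. also normalize the weights within each mini-batch. If the batch elements are drawn independently, this replaces $P$ in the expected loss by a multiple of $\mathbb E[P/(P+Z)]$, where $Z$ is the total weight of the other elements. This is nondecreasing in $P$, so the effective policy is still static and Theorem 1(i) applies.

## 5 Conclusions

On the tasks constructed here, MetaAugment's policy network is stronger than every dataset-level policy. It nevertheless needs exponentially more labeled data than the same network with one more unit. Wider branches, better features and more validation data cannot close this gap.

These are worst-case results for an unconstrained task network, and they do not predict the size of any gain on image benchmarks. We have not shown that meta-gradient training finds the policies of Theorems 2 and 3. The factor $O(K/\epsilon)$ in Corollary 1 and the constant in the exponent in Corollary 2 remain open.

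## Appendix: Analysis of the Policy Classes

### A.1 Useful Lemmas

Write $\Pr_q$ for the law of $s\in\{0,1\}^K$ with independent bits of mean $q$. An event is *increasing* if it is preserved when a bit changes from 0 to 1. Harris's inequality (Harris 1960) states that $\Pr_q(F\cap G)\ge\Pr_q(F)\Pr_q(G)$ for increasing events $F$ and $G$.

The first lemma is classical (Grimmett 1999, Theorem 2.38). We include its short proof.

**Lemma 1.** *If $F$ is increasing and $\gamma\ge1$, then $\Pr_{\pi^\gamma}(F)\le\Pr_\pi(F)^\gamma$.*

*Proof.* We use induction on $K$, the case $K=0$ being trivial. Let $x_1\ge x_0$ be the $\Pr_\pi$-probabilities of the sections of $F$ at $s_K=1$ and $s_K=0$. The induction hypothesis gives
$$\Pr\nolimits_{\pi^\gamma}(F)\le(\pi x_1)^\gamma+x_0^\gamma-(\pi x_0)^\gamma.$$
By convexity, $v\mapsto(v+(1-\pi)x_0)^\gamma-v^\gamma$ is nondecreasing on $v\ge0$. Comparing its values at $\pi x_0$ and $\pi x_1$ bounds the right side by $(\pi x_1+(1-\pi)x_0)^\gamma=\Pr_\pi(F)^\gamma$. ∎

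**Lemma 2.** *Let $B>1$ and $1/B\le\pi<1$. Let $w_1,\dots,w_n>0$ have sum $W$, and let $I_1,\dots,I_n$ be nonempty subsets of $\{1,\dots,K\}$, with repetitions and overlaps allowed. Put*
$$H_t=\max_{j\in I_t}s_j,\qquad S_t=\sum_{i\le t}w_i(1-BH_i).$$
*Then the event $F=\{S_t\le0\text{ for all }t\le n\}$ is increasing, and*
$$\Pr\nolimits_\pi(F)\ge\pi^{\,1+\log_B(W/w_1)}.$$

*Proof.* Each $S_t$ is nonincreasing in $s$. Hence the events $F_t=\{S_1\le0,\dots,S_t\le0\}$ are increasing. Note that $F_1=\{H_1=1\}$ and $F_n=F$.

We first work under $\Pr_{1/B}$, where $\Pr(H_t=1)\ge1/B$. Define
$$Y=\sum_{t=2}^n w_t(1-BH_t)\mathbf 1_{F_{t-1}}.$$
Harris's inequality gives $\Pr(F_{t-1}\cap\{H_t=1\})\ge\Pr(F_{t-1})/B$. So every term of $Y$ has nonpositive mean, and $\mathbb EY\le0$.

We now bound $Y$ pointwise. On $F_1$ we have $S_1=-(B-1)w_1$.

- Outside $F_1$, we have $Y=0$.
- On $F_1\setminus F$, let $t$ be the first index with $S_t>0$. Then $Y=S_t-S_1>(B-1)w_1$.
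- On $F$, we have $Y=S_n-S_1\ge(B-1)w_1-(B-1)W$.

Thus $Y\ge(B-1)(w_1\mathbf 1_{F_1}-W\mathbf 1_F)$. Taking expectations gives
$$\Pr\nolimits_{1/B}(F)\ge\frac{w_1}{W}\Pr\nolimits_{1/B}(F_1)\ge\frac{w_1}{BW}.$$

Finally, let $\gamma=\ln B/\ln(1/\pi)\ge1$, so that $\pi^\gamma=1/B$. By Lemma 1,
$$\Pr\nolimits_\pi(F)\ge\Big(\frac{w_1}{BW}\Big)^{1/\gamma}=\pi^{\,1+\log_B(W/w_1)}.\qquad∎$$

Both the exponent and the constant in Lemma 2 are sharp. Take $B'>B$, $n\le K$, $I_t=\{t\}$, $w_1=1$ and $w_t=(B'-1)B'^{\,t-2}$ for $t\ge2$. Then $s_t=0$ forces $S_t>0$, so $\Pr_\pi(F)=\pi^n$. Since $W=B'^{\,n-1}$, the lower bound tends to $\pi^n$ as $B'\downarrow B$.

### A.2 Proof of Theorem 1

**The variable $\eta$.** Let $\Omega$ be the set of pairs $(s,V)$, where $s\in\{0,1\}^K$ and $V$ is a set of transformations. Then $|\Omega|=2^{K+M}$. Given $\mathcal D^{tr}$, let $\hat\nu$ be the law of $(s(c),V(z))$ for uniform $z=(c,u)$.

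Transformations are shifts, and images enter $\mathcal D^{tr}$ independently with equal probability. So the law of the random set $V(z)$ is the same for every $z$. Hence $\nu=\mathbb E\hat\nu$ is the product of $\Pr_\pi$ and this law. Let $\eta$ be the total variation distance between $\hat\nu$ and $\nu$.

Transformations preserve the content. For each $\omega\in\Omega$, the value $\hat\nu(\omega)$ is therefore an average of $|\mathcal C|$ independent variables in $[0,1]$, one per content. Its variance is at most $\nu(\omega)/|\mathcal C|$. By Cauchy–Schwarz,
$$\mathbb E\eta\le\frac12\sum_\omega\sqrt{\nu(\omega)/|\mathcal C|}\le\sqrt{2^{K+M}/|\mathcal C|}.$$
Every function from $\Omega$ to $[0,1]$ has means under $\hat\nu$ and $\nu$ that differ by at most $\eta$. This holds even if the function is chosen after seeing the data.

Let $U$ be the event that $V$ contains no transformation with $I(T)=\emptyset$. For $V=V(z)$, this says that $z\notin\mathcal D^{tr}$. So $\nu(U)=1-\rho$, and given $U$, each transformation with $I(T)\ne\emptyset$ lies in $V$ with probability $\rho$.

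**Part (i).** Fix a static policy, its ordering, a sampler and $B$. For $V$ satisfying $U$, list its elements as $T_1,\dots,T_n$ in that ordering. Let $F_V$ be the event of Lemma 2 with $w_t=p_{T_t}$ and $I_t=I(T_t)$. For $V=\emptyset$, let $F_V=\{0,1\}^K$.

We claim that $\mu(z)\ge1/B$ whenever $V(z)$ satisfies $U$ and $s(c)\in F_{V(z)}$. If $V(z)$ is empty, this holds because $\mu(z)\ge1/2$. Otherwise put $\phi_t=P(z,T_t)$ and $\phi_{n+1}=0$. This sequence is nonincreasing, so summation by parts gives
$$\sum_{t=1}^n\phi_tw_t(1-BH_t)=\sum_{t=1}^n(\phi_t-\phi_{t+1})S_t\le0.\tag{5}$$
By (2), this proves the claim. It follows that
$$R_B\ge\nu\big(U\cap\{s\in F_V\}\big)-\eta.$$

Let $W=\sum_{T\in V}p_T$ and $\kappa=\log_B(1/\pi)$. Since $w_1\ge\epsilon/M$, Lemma 2 gives
$$\Pr\nolimits_\pi(F_V)\ge\pi\,(1+WM/\epsilon)^{-\kappa}.\tag{6}$$
This also holds for empty $V$. The right side is convex and decreasing in $W$, and $\mathbb E[W\mid U]\le\rho$. Since $s$ and $V$ are independent under $\nu$, Jensen's inequality yields
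$$R_B\ge(1-\rho)\pi(1+\Lambda)^{-\kappa}-\eta,$$
which is (3).

For (4), put $x=\sqrt{\ln(1/\pi)\ln(1+\Lambda)}$ and $B=\max\{2,1/\pi\}\,e^x$. Then
$$\pi^{\log_B(1+\Lambda)}=e^{-x^2/\ln B}\ge e^{-x}.$$
Combining (3) with $R_{\rm soft}\ge R_B/B$ proves (4).

**Part (ii).** The factor $\alpha(z)$ cancels in (2), so $\mu$ is a function of $(s,V)$. Fix $V$ satisfying $U$. If its total weight is zero, then $\mu\ge1/2$. Otherwise $\mu(s)=\sum_{T\in V}q_TH_T(s)$ for a probability vector $q$ that does not depend on $s$. Its mean under $\Pr_\pi$ is at least $\pi$.

Let $\bar s$ be the bitwise complement of $s$. Then $H_T(s)+H_T(\bar s)\ge1$, so $\mu(s)+\mu(\bar s)\ge1$. The increasing event $\{\mu\ge1/2\}$ therefore has $\Pr_{1/2}$-probability at least $1/2$. For $\pi\ge1/2$, Lemma 1 with $\pi^\gamma=1/2$ shows that its $\Pr_\pi$-probability is at least $\pi$.

Averaging over $V$ and passing from $\nu$ to $\hat\nu$ proves both bounds. ∎

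### A.3 Proof of Theorem 2

**The network.** Given numbers $0<\lambda_j\le\lambda$ for $1\le j\le k$, put $m_j=\lfloor\lambda_j/\rho\rfloor\le m$. *Block $j$* consists of function $j$ with magnitudes $1,\dots,m_j$. Let $L(T)=j$ on block $j$, and let $L(T)=k+1$ on all other transformations.

Write $v_+=\mathrm{ReLU}(v)$, and let $e_j$ be the embedding coordinate of function $j$. The indicator of block $j$ is
$$(e_j)_+-(e_j-1)_+-(e_j-m_j)_++(e_j-m_j-1)_+.$$
So $L$ is an affine read-out of $4k$ hidden units. The image branch uses $k$ units to compute one of
$$J_{\rm last}=k-\sum_{i=1}^k\big(s_i+\dots+s_k-(k-i)\big)_+,\qquad J_{\rm first}=1+\sum_{i=1}^k\big(s_1+\dots+s_i-(i-1)\big)_+.$$
These are the last and the first index $j\le k$ with $s_j=0$. If there is no such index, they equal $0$ and $k+1$ respectively.

For $J$ equal to either of them, take
$$P=\sigma\big(\Gamma(J-L+\tfrac12)\big),\qquad\Gamma=2\ln(2M).$$
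This has the form (1). Each weight is within $e^{-\Gamma/2}=1/(2M)$ of $\mathbf 1[L\le J]$, so the total deviation over all votes is at most $1/2$. The uniform sampler cancels in (2).

Fix $z$, and let $X_j$ be the number of votes at $z$ from block $j$. The shifts in the blocks are distinct. Hence the $X_j$ are independent $\mathrm{Binomial}(m_j,\rho)$ variables, with $\lambda_j-1\le\mathbb EX_j\le\lambda_j$.

**Part (i).** Use $J=J_{\rm last}$ and $\lambda_j=400\,(2^j-1.5^j)$. Put $Z_j=X_j-\sum_{i<j}X_i$. If $J=j\ge1$, all votes of block $j$ are correct. The correct weight then exceeds the wrong weight by at least $Z_j-1/2$. So $\mu(z)<1/2$ unless $Z_j\le0$.

Summing the geometric series gives $\lambda_j-\sum_{i<j}\lambda_i=400\,(1.5^j-1)$. Therefore
$$\mathbb EZ_j\ge400\,(1.5^j-1)-1\ge d_j:=100\cdot1.5^j,\qquad\operatorname{Var}Z_j\le v_j:=800\cdot2^j.$$
The variable $Z_j$ is a sum of independent terms, each within 1 of its mean. Bernstein's inequality gives
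$$\Pr[Z_j\le0]\le\exp\Big(-\frac{d_j^2}{2v_j+2d_j/3}\Big)\le\exp\big(-5(9/8)^j\big)\le4^{-j}.$$
The last step uses $(9/8)^j\ge e\,j\ln(9/8)\ge0.32\,j$.

For uniform $z$, we have $\Pr[J=0]=\pi^k$ and $\Pr[J=j]\le\pi^{k-j}\le2^j\pi^k$. Hence
$$\mathbb ER_2\le\pi^k\Big(1+\sum_{j\ge1}2^{-j}\Big)=2\pi^k.$$

**Part (ii).** Use $J=J_{\rm first}$, $\lambda_0=1$ and $\lambda_j=\lambda_{j-1}\pi^{-(k-j+1)}$. This sequence increases to $\lambda_k=\pi^{-k(k+1)/2}\le\lambda$.

If $J=j\le k$, the wrong weight is at most $1+\sum_{i<j}X_i$ and the correct weight is at least $X_j/2$. Thus
$$\mu(z)\le\frac{4\big(1+\sum_{i<j}X_i\big)}{X_j+1},$$
and this bound is trivially true when $X_j=0$. A direct binomial computation gives
$$\mathbb E\frac1{X_j+1}=\frac{1-(1-\rho)^{m_j+1}}{\rho(m_j+1)}\le\frac1{\lambda_j}.$$
By independence, $\mathbb E\mu(z)\le4j\lambda_{j-1}/\lambda_j=4j\pi^{k-j+1}$.

Since $\Pr[J=j]\le\pi^{j-1}$ and $\Pr[J=k+1]=\pi^k$, we obtain
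$$\mathbb ER_{\rm soft}\le\pi^k\big(1+2k(k+1)\big)\le5k^2\pi^k.\qquad∎$$

### A.4 Proof of Theorem 3

Let $J=J_{\rm first}$ with $k=K$. Let $L(T)$ be the index of the first function of $T$. In the two-function task, if the second function is not Identity, add $K+2$ times its magnitude to $L(T)$. As in A.3, $J$ and $L$ are affine read-outs of $O(K)$ hidden units. Take
$$P=\sigma\big(\Gamma(\tfrac12-|L-J|)\big),\qquad\Gamma=2\ln\frac{2M}{\epsilon\delta}.$$
This is a one-unit policy, because $|v|=2v_+-v$.

Suppose $J\le K$. The transformations with $L=J$ apply only function $J$, which is harmless, and they have $P\ge1/2$. All other transformations have $P\le e^{-\Gamma/2}$. If $V(z)$ contains a transformation with $L=J$, then (2) gives
$$\mu(z)\le\frac{e^{-\Gamma/2}}{\epsilon/(2M)}=\delta<\frac12.$$
These transformations reach $z$ from $m$ distinct images. So none of them lies in $V(z)$ with probability $(1-\rho)^m\le e^{-\lambda}$. Since $\Pr[J=K+1]=\pi^K$, both bounds follow. ∎

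### A.5 Proofs of the Corollaries and Proposition 1

**Corollary 1.** Theorem 1(ii) requires $(1-\rho)/2\le2^{1-K}$, which gives the first row. The second row is immediate if $\rho>1/2$, since then $\lambda>400\cdot2^K$. If $\rho\le1/2$, then (3) with $B=2$ requires
$$\frac1{4(1+\Lambda)}\le2^{1-K},\qquad\text{where }\Lambda=(K+1)\lambda/\epsilon.$$
Rearranging gives the second row. The last two rows follow from Theorem 2(i) with $k=K$ and from Theorem 3. ∎

**Corollary 2.** Here $\lambda=\rho K$ and $\ln(1+\Lambda)=O(\log K)$. The lower bounds follow from Theorem 1. For the matching upper bound, apply Theorem 2(ii) with the largest $k$ such that $\pi^{-k(k+1)/2}\le\lambda$. This $k$ is $\Theta(\sqrt{\log K})$. For the last claim, apply Theorem 3 with $\delta=e^{-K}$. ∎

**Proposition 1.** (i) Define $F_V^{(i)}$ and $W_i$ as in A.2 for the $i$-th policy and sampler. On the intersection of these $r$ events, (5) holds for each of the $r$ losses. Adding these inequalities gives $\mu(z)\ge1/B$.

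By Harris's inequality and (6), the intersection has probability at least $\pi^r\prod_i(1+W_iM/\epsilon)^{-\kappa}$. This expression is decreasing in each $W_i$, and it is jointly convex because its logarithm is convex. Jensen's inequality and $\mathbb E[W_i\mid U]\le\rho$ finish the proof as in A.2.

(ii) The votes at $z$ are now the drawn samples that land on $z$. Each has mass one, and we order them by decreasing $b$. The law of this list does not depend on $z$. So when $z$ and the data are both random, the list and the event $z\notin\mathcal D^{tr}$ are jointly independent of $s(c)$.

Given $z\notin\mathcal D^{tr}$, the length $n$ of the list has mean at most $\rho A$. Lemma 2 with unit weights gives an event of probability at least $\pi(1+n)^{-\kappa}$ on which $\mu(z)\ge1/B$ for every choice of $a$, by (5). Jensen's inequality gives the claim. ∎
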